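# A Short Proof of the Axiomatization of Total Explainability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Zhao characterize Sobol's upper index, and the explainability measure it generates, by a list of axioms. Their proof passes the main difficulty to Mattner's characterization of the variance, which is deduced from a classification of the continuous characters of a convolution semigroup. We give a self-contained proof that needs no classification. It rests on one convolution identity, built from a perturbed normal law, a cut-off function and a compound Poisson law. We also correct the printed statement where counterexamples require it, and show that the continuity axiom can be weakened to law invariance.

**Keywords:** Additive functional, Analysis of variance, Compound Poisson distribution, Explainability, Global sensitivity analysis.

## 1. Introduction

Global sensitivity analysis scores a group of inputs by the share of output variance attributable to it (Sobol', 1993). Gao and Zhao (2024) carry this idea over to causal models by resampling the intrinsic noise of each variable. One may ask why variance, rather than another measure of spread, should be the quantity that is shared out. The axiomatization theorem in their Section 2.3 answers this question: a few natural requirements leave only Sobol's upper index, up to a constant factor.

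This theorem is our subject. It justifies the measure used throughout their article, and it is the only one of their theorems that rests on a deep outside result. That result, due to Mattner (1999), says that every continuous, non-negative functional that is additive over independent summands is a multiple of the variance. Our aim is to shorten the whole argument, including the part contained in this citation.

### 1.1 Where does the difficulty lie?

The axioms say nothing about rescaling, so the central limit theorem cannot be applied directly. Indeed, the conclusion fails on some large families of distributions.

**Example 1.** On infinitely divisible laws with all moments finite, the fourth cumulant is additive and non-negative.

**Example 2.** If $P$ has compact support, its characteristic function $\hat P$ is entire, so $-\int_0^1\log|\hat P(t)|\,dt$ is finite. This functional is additive and non-negative. For the uniform law on $\{-a,a\}$ it tends to $\log 2$ as $a\to\infty$, so it is not a multiple of the variance.

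A proof must therefore use laws outside each of these families.

### 1.2 Towards a direct proof

Suppose $P$ and $Q$ have all moments and $P$ has the larger variance. We will construct laws satisfying

$$
P^{*n}*A*R=Q^{*n}*B*R \tag{1}
$$

for infinitely many $n$, where $A$ does not depend on $n$. If $\varphi$ is additive and non-negative, we can cancel $\varphi(R)$, discard $\varphi(B)$ and divide by $n$ to obtain $\varphi(P)\ge\varphi(Q)$. An additive functional that respects the variance ordering in this way must be proportional to the variance.

### 1.3 Overview of this article

Section 2 reviews earlier work and states the axiomatization. Section 3 states the identity (1) and the resulting characterization of the variance. Section 4 compares our argument with the existing one. Appendix A contains the complete proof. Appendix B, which that proof does not use, removes the continuity assumption.

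**Conventions.** Write $[K]=\{1,\dots,K\}$ and $-\mathcal S=[K]\setminus\mathcal S$. For finite $r$, let $\mathcal P_r$ be the set of laws on $\mathbb R$ with finite $r$-th absolute moment, with the metric $d_r(P,Q)=\int(1+|x|^r)\,d|P-Q|$. The set $\mathcal P_\infty=\bigcap_r\mathcal P_r$ carries the topology generated by all the $d_r$. A functional $\varphi$ is *additive* if $\varphi(P*Q)=\varphi(P)+\varphi(Q)$. The Fourier transform is $\hat u(t)=\int e^{itx}u(x)\,dx$. Random variables live on a fixed atomless probability space.

## 2. Functional ANOVA and total explainability

### 2.1 Literature review

Let $W=(W_1,\dots,W_K)$ have independent components and let $Y=f(W)$ be square integrable. The terms of Hoeffding's (1948) decomposition are defined recursively by

$$
\mathbb E[Y\mid W_{\mathcal S}]=\sum_{\mathcal T\subseteq\mathcal S}Y_{\mathcal T},\qquad \mathcal S\subseteq[K]. \tag{2}
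$$

With $\sigma^2_{\mathcal T}=\operatorname{Var}(Y_{\mathcal T})$, *Sobol's upper index* is $\overline\tau^2_{\mathcal S}=\sum_{\mathcal T\cap\mathcal S\neq\emptyset}\sigma^2_{\mathcal T}$.

The *explanation algebra* $\mathcal E(W)$ of Gao and Zhao consists of the Boolean clauses in the symbols $W_1,\dots,W_K$. We identify a clause with a family of subsets of $[K]$ by sending $W_k$ to $\{\mathcal T:k\in\mathcal T\}$, and write

$$
D_{\mathcal S}=\vee_{k\in\mathcal S}W_k=\{\mathcal T:\mathcal T\cap\mathcal S\ne\emptyset\},\qquad N=\neg D_{[K]}=\{\emptyset\}.
$$

When $\operatorname{Var}(Y)>0$, their explainability measure is

$$
\xi(C)=\sum_{\mathcal T\in C}\sigma^2_{\mathcal T}\Big/\operatorname{Var}(Y).
$$

On the side of additive functionals, Mattner (1999) determines all continuous homomorphisms from $\mathcal P_\infty$ to the unit circle. His basic tool is a refinement of the convolution quotient theorem for signed measures of Ruzsa and Székely (1988). He deduces that the continuous additive functionals are the finite linear combinations of cumulants, and from this the characterization of the variance. Mattner (2004) extends the classification to Hausdorff target groups.

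Later short arguments start from stronger hypotheses. De la Cerda (2026) assumes that the functional is a continuous function of finitely many moments. Pomatto, Strack and Tamuz (2020) and Whitmeyer (2026) assume monotonicity in the convex order, and rely on a comparison theorem proved by the Ruzsa–Székely technique. Neither hypothesis is among the axioms below. We know of no earlier proof under these axioms that avoids Mattner's classification.

### 2.2 The axiomatization

Fix $2\le r\le\infty$. Suppose a real number $\zeta_W(C\Rightarrow Y)$ is given for every finite vector $W$ of independent variables with laws in $\mathcal P_r$, every $C\in\mathcal E(W)$, and every $Y=f(W)$ with law in $\mathcal P_r$.

**Definition 1** (Axioms, after Gao and Zhao).

1. **Symmetry:** reordering the variables in $W$ does not change $\zeta_W(C\Rightarrow Y)$.
2. **Totality:** $\zeta_W(D_{[K]}\Rightarrow Y)=\zeta_Y(Y\Rightarrow Y)\ge0$.
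3. **Continuity:** $\zeta_Y(Y\Rightarrow Y)$ depends only on the law of $Y$, and is continuous on $\mathcal P_r$.
4. **Linearity:** if $P_1$ is the law of $W_1$ and $\emptyset\ne\mathcal S\subseteq\{2,\dots,K\}$, then
$$
\zeta_W(D_{\mathcal S}\Rightarrow Y)=\int\zeta_{W_{-1}}\big(D_{\mathcal S}\Rightarrow f(w_1,W_{-1})\big)\,dP_1(w_1).
$$
5. **Additivity I:** for $K=2$,
$$
\zeta_W(D_{[2]}\Rightarrow W_1+W_2)=\zeta_W(D_{[2]}\Rightarrow W_1)+\zeta_W(D_{[2]}\Rightarrow W_2).
$$
6. **Additivity II:** the map $C\mapsto\zeta_W(C\Rightarrow Y)$ is additive over disjoint clauses.

**Theorem 2** (Axiomatization). *Under axioms 1–5 there is a constant $c\ge0$ such that, for all $W$, $Y$ and non-empty $\mathcal S\subseteq[K]$,*

$$
\zeta_W(D_{\mathcal S}\Rightarrow Y)=c\,\mathbb E[\operatorname{Var}(Y\mid W_{-\mathcal S})]=c\,\overline\tau^2_{\mathcal S}. \tag{3}
$$

*If axiom 6 also holds, $c>0$ and $\operatorname{Var}(Y)>0$, then*

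$$
\frac{\zeta_W(C\Rightarrow Y)}{\zeta_W(D_{[K]}\Rightarrow Y)}=\xi(C) \tag{4}
$$

*for every clause $C$ disjoint from $N$. Equation (4) holds for all clauses if and only if $\zeta_W(N\Rightarrow Y)=0$.*

### 2.3 Differences from the printed statement

Gao and Zhao display Linearity only for $\mathcal S=\{2,\dots,K\}$. Their proof applies it recursively, which requires the form in Definition 1. With only the displayed form, our proof gives (3) for all non-empty $\mathcal S$ with $|\mathcal S|\ge K-1$. That range cannot be enlarged.

**Example 3.** Let $\zeta_W(\cdot\Rightarrow Y)$ put mass $\sigma^2_{\{k\}}$ at each $\mathcal T=\{k\}$, and the rest of $\operatorname{Var}(Y)$ at $\mathcal T=[K]$. Then

$$
\zeta_W(D_{\{2,\dots,K\}}\Rightarrow Y)=\operatorname{Var}(Y)-\sigma^2_{\{1\}}=\mathbb E[\operatorname{Var}(Y\mid W_1)],
$$

so all six axioms hold in their printed form, with $c=1$. Now let $Y=W_1W_2$ be a product of independent Rademacher variables. Every non-empty $\mathcal S\subseteq\{3,\dots,K\}$ has $\zeta_W(D_{\mathcal S}\Rightarrow Y)=1$ but $\overline\tau^2_{\mathcal S}=0$.

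The other differences concern degenerate cases, and each is also forced.

1. We allow $c=0$, because $\zeta\equiv0$ satisfies the axioms. By (3), $c>0$ as soon as one value $\zeta_Y(Y\Rightarrow Y)$ is non-zero.
2. Axioms 1–5 leave the value of the empty clause $D_\emptyset$ free, and axioms 1–6 leave the mass of $N$ free. If both are set to zero, (3) and (4) hold for all $\mathcal S$ and $C$.
3. We make explicit that the probability space is atomless, as is implicit in identifying variables with their laws. On a two-point space an independent family has at most one non-constant member, and $\operatorname{Var}(Y)\sum_{\mathcal T\in C}\sigma^2_{\mathcal T}$ satisfies the axioms.

## 3. Characterization of the variance

The substance of Theorem 2 lies in the following statement, which involves no functional.

**Theorem 3** (Comparison). *Let $P,Q\in\mathcal P_\infty$ satisfy $\operatorname{Var}(P)>\operatorname{Var}(Q)$. There is a law $A\in\mathcal P_\infty$ such that, for infinitely many $n$, equation (1) holds with some $B,R\in\mathcal P_\infty$.*

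Informally, we want to divide $P^{*n}$ by $Q^{*n}$. After standardization, the first $m$ cumulants of the formal quotient are nearly normal, so a slightly perturbed normal law has exactly these cumulants. The remaining error in the log characteristic function agrees near zero with the Fourier transform of an arbitrarily small signed function $h_m$. Adding $H=\sum_m|h_m|$ makes all these errors non-negative at once, and a non-negative function is the jump intensity of a compound Poisson law. Finally, $R$ removes the frequencies away from zero.

**Theorem 4** (Mattner's characterization). *Let $2\le r\le\infty$ and let $\varphi:\mathcal P_r\to[0,\infty)$ be additive. If $r<\infty$, assume also that $\varphi$ is continuous. Then $\varphi=c\operatorname{Var}$ for some $c\ge0$.*

Several ingredients of our proofs are borrowed.

- The plan of comparing two laws after adding independent noise, and then squeezing between rationals, follows Pomatto, Strack and Tamuz (2020).
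- Convolving with a law whose characteristic function has compact support is classical (Feller, 1971, Section XV.2). Localizing an additive functional at frequency zero is part of Mattner's approach.
- The shrinking cut-off is the textbook device for distributions supported at a point (Hörmander, 1983, Section 2.3).
- Perturbing finitely many moments is standard in the truncated moment problem; compare de la Cerda (2026, Proposition 3.2).
- Fritz, Mu and Tamuz (2026) and Whitmeyer (2026) also dominate a sequence of small perturbations by a single law.

What we believe to be new is Theorem 3, and its use of a compound Poisson law in place of the convolution quotient theorem.

## 4. Discussion

The existing route to Theorem 2 runs through the refined quotient theorem, the classification of continuous characters, the classification of real additive functionals, and the exclusion of every cumulant but the second. Ours differs in three ways:

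1. Those four stages are replaced by one explicit construction. It uses only the moment–cumulant relations, Taylor's theorem, Fourier inversion and compound Poisson laws.
2. The functional is evaluated only at probability laws. It is never extended to signed measures, and no representation theorem is needed.
3. Continuity enters only in a final truncation step for finite $r$. Appendix B shows that it is dispensable there too.

The saving comes from using non-negativity at the start of the argument. Accordingly, we do not recover Mattner's classification of functionals of arbitrary sign, which the axiomatization does not need.

## Appendix A. Proofs

We give the proofs in logical order.

### A.1 Proof of Theorem 3

We use three standard facts.

**(a) Cumulants.** For $P\in\mathcal P_\infty$, the principal logarithm $\log\hat P$ is smooth near $0$, and its $j$-th derivative at $0$ is $i^j\kappa_j(P)$. Here $\kappa_1$ is the mean and $\kappa_2$ the variance. A polynomial bijection of $\mathbb R^m$ takes the first $m$ cumulants to the first $m$ moments.

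**(b) Compound Poisson laws.** For integrable $u\ge0$, let $\Pi_u$ be the law of the sum of the points of a Poisson process with intensity $u$. Then $\hat\Pi_u=\exp(\hat u-\hat u(0))$. If $\int|x|^ru<\infty$ with $r\ge1$, then $\Pi_u\in\mathcal P_r$, because a sum of $j$ points has $r$-th absolute moment at most $j^r$ times that of one point.

**(c) Localization.** Fix a real, even, smooth function $\chi$ that is supported in $[-1,1]$ and equals $1$ near $0$. For $a>0$, the law $R$ with density proportional to $\hat\chi(ax)^2$ lies in $\mathcal P_\infty$. Its characteristic function is a multiple of $(\chi*\chi)(t/a)$, which vanishes for $|t|\ge2a$. So if the characteristic functions of two laws agree near $0$, their convolutions with $R$ are equal for small $a$.

*Proof.* Put $\Delta_j=\kappa_j(P)-\kappa_j(Q)$, so that $\Delta_2>0$. In Steps 1 and 2, an integer $m\ge2$ is fixed.

*Step 1: match $m$ cumulants.* Let $\gamma$ be the normal density with mean $0$ and variance $\Delta_2$. As $n\to\infty$, the vector

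$$
v_n=\big(0,\ \Delta_2,\ n^{-1/2}\Delta_3,\ \dots,\ n^{1-m/2}\Delta_m\big)
$$

converges to the first $m$ cumulants of $\gamma$. Its image $(\mu_{n,1},\dots,\mu_{n,m})$ under the bijection in (a) therefore converges to the first $m$ moments of $\gamma$. Put $\mu_{n,0}=1$.

The Gram matrix of $1,x,\dots,x^m$ on $[0,1]$ is invertible. Hence there is a polynomial $p_n$ of degree at most $m$ with

$$
\int_0^1x^jp_n(x)\,dx=\mu_{n,j}-\int_{\mathbb R}x^j\gamma(x)\,dx,\qquad 0\le j\le m,
$$

and its coefficients tend to zero. Since $\gamma$ has a positive minimum on $[0,1]$, we can fix $n=n_m\ge m$ so that $\gamma+p_n\mathbf 1_{[0,1]}$ is a probability density.

A variable $X$ with this density has all moments, and its first $m$ cumulants are $v_n$. The law $U_m$ of $n\Delta_1+\sqrt n\,X$ thus satisfies

$$
\kappa_j(U_m)=n\Delta_j,\qquad 1\le j\le m. \tag{5}
$$

*Step 2: cut off the error.* Near $0$, define

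$$
g=n\log\hat P-n\log\hat Q-\log\hat U_m .
$$

Then $g(-t)=\overline{g(t)}$, and (5) gives $g^{(j)}(0)=0$ for $0\le j\le m$. For small $\varepsilon>0$, the function $g_\varepsilon(t)=g(t)\chi(t/\varepsilon)$, extended by zero, is smooth and supported in $[-\varepsilon,\varepsilon]$.

On that interval $g^{(j)}=O(\varepsilon^{m+1-j})$ for $j\le m$ by Taylor's theorem, and the $l$-th derivative of $\chi(t/\varepsilon)$ is $O(\varepsilon^{-l})$. By Leibniz's rule, $g_\varepsilon$ and $g_\varepsilon^{(m)}$ are uniformly $O(\varepsilon)$. The inverse Fourier transform $h$ of $g_\varepsilon$ is a real Schwartz function, and $m$ integrations by parts give

$$
(1+|x|^m)|h(x)|\le\frac1{2\pi}\int\big(|g_\varepsilon|+|g_\varepsilon^{(m)}|\big)\,dt=O(\varepsilon^2).
$$

The implied constants depend on $m$ and $n_m$, which are already fixed. Taking $\varepsilon$ small, we obtain a real Schwartz function $h_m$ with

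$$
|h_m(x)|\le\frac{2^{-m}}{1+|x|^m},\qquad \hat h_m(0)=0,\qquad \hat P^{\,n_m}=\hat Q^{\,n_m}\,\hat U_m\,e^{\hat h_m}\ \text{ near }0. \tag{6}
$$

*Step 3: absorb all the errors.* Let $H=\sum_{m\ge2}|h_m|$. For each integer $k\ge0$, the terms with $m\ge k+2$ sum to at most $\min(1,|x|^{-k-2})$, and the finitely many others decay rapidly. So $\int|x|^kH<\infty$ for every $k$. Since $0\le H+h_m\le2H$, fact (b) provides the laws

$$
A=\Pi_H,\qquad B_m=U_m*\Pi_{H+h_m}
$$

in $\mathcal P_\infty$. By (b) and (6), near $0$ we have

$$
\hat Q^{\,n_m}\hat B_m=\hat Q^{\,n_m}\,\hat U_m\,e^{\hat h_m}\hat A=\hat P^{\,n_m}\hat A .
$$

Fact (c) now gives (1) with $n=n_m$ and $B=B_m$. The law $A$ is the same for all $m$, and $n_m\to\infty$. ∎

### A.2 Proof of Theorem 4

*Proof.* Let $P,Q\in\mathcal P_\infty$ with $\operatorname{Var}(P)>\operatorname{Var}(Q)$. Applying $\varphi$ to (1) gives

$$
n\varphi(P)+\varphi(A)=n\varphi(Q)+\varphi(B)\ge n\varphi(Q)
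$$

for infinitely many $n$. Hence $\varphi(P)\ge\varphi(Q)$.

Let $\Gamma$ be the standard normal law and put $c=\varphi(\Gamma)$. For $P\in\mathcal P_\infty$ and positive integers $a,b$, compare $\Gamma^{*a}$ with $P^{*b}$. This gives $\varphi(P)\le ca/b$ when $a/b>\operatorname{Var}(P)$, and $\varphi(P)\ge ca/b$ when $a/b<\operatorname{Var}(P)$. Together with $\varphi(P)\ge0$, these bounds give $\varphi(P)=c\operatorname{Var}(P)$.

If $r<\infty$ and $P\in\mathcal P_r$, condition $P$ on $[-a,a]$ and let $a\to\infty$. The conditioned laws lie in $\mathcal P_\infty$ and converge to $P$ in $d_r$. Their variances converge because $r\ge2$. Continuity extends the formula to $P$. ∎

### A.3 Proof of Theorem 2

*Proof.* For completeness, we first derive the ANOVA identity by the usual projection argument (see Kuo et al., 2010). By Fubini's theorem, the maps $E_k=\mathbb E[\,\cdot\mid W_{-k}]$ are commuting orthogonal projections on the square-integrable functions of $W$. The variables

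$$
Y_{\mathcal T}=\prod_{k\in\mathcal T}(I-E_k)\prod_{k\notin\mathcal T}E_k\,Y
$$

are therefore orthogonal, satisfy (2), and have mean zero for $\mathcal T\ne\emptyset$. Taking the mean square of $Y-\mathbb E[Y\mid W_{-\mathcal S}]=\sum_{\mathcal T\cap\mathcal S\ne\emptyset}Y_{\mathcal T}$ gives

$$
\mathbb E[\operatorname{Var}(Y\mid W_{-\mathcal S})]=\overline\tau^2_{\mathcal S}.
$$

The case $\mathcal S=[K]$ shows that $\xi$ is a probability measure.

Define $\varphi(P)=\zeta_Y(Y\Rightarrow Y)$ for $Y$ with law $P$. By axioms 2 and 3, $\varphi$ is well defined, non-negative and continuous. Any two laws are realized by independent variables on our space, so applying Totality to the three terms of Additivity I shows that $\varphi$ is additive. Theorem 4 gives $\varphi=c\operatorname{Var}$, which is (3) for $\mathcal S=[K]$.

For other non-empty $\mathcal S$, use induction on $K-|\mathcal S|$. By Symmetry we may assume $1\notin\mathcal S$. Linearity, the induction hypothesis and Fubini's theorem give

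$$
\begin{aligned}
\zeta_W(D_{\mathcal S}\Rightarrow Y)
&=c\int\mathbb E\big[\operatorname{Var}\big(f(w_1,W_{-1})\mid W_{-(\mathcal S\cup\{1\})}\big)\big]\,dP_1(w_1)\\
&=c\,\mathbb E[\operatorname{Var}(Y\mid W_{-\mathcal S})].
\end{aligned}
$$

This proves (3). The case $|\mathcal S|=K-1$ uses only the printed form of Linearity.

Under axiom 6, the set function $\lambda(C)=\zeta_W(C\Rightarrow Y)-c\sum_{\mathcal T\in C}\sigma^2_{\mathcal T}$ is additive and vanishes on every $D_{\mathcal S}$, including $D_\emptyset$. Thus

$$
\sum_{\emptyset\ne\mathcal T\subseteq\mathcal S}\lambda(\{\mathcal T\})=\lambda(D_{[K]})-\lambda(D_{-\mathcal S})=0,\qquad\mathcal S\subseteq[K].
$$

Induction on $|\mathcal S|$ gives $\lambda(\{\mathcal S\})=0$ for every non-empty $\mathcal S$. Dividing by $\zeta_W(D_{[K]}\Rightarrow Y)=c\operatorname{Var}(Y)$ proves (4) for clauses disjoint from $N$. The last assertion follows because $\xi(N)=0$. ∎

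The same induction shows that $\xi$ is the only probability measure with its values on the clauses $D_{\mathcal S}$, or on their complements. Descending induction does the same for the clauses $\wedge_{k\in\mathcal S}W_k=\{\mathcal T:\mathcal T\supseteq\mathcal S\}$. So (4) holds for each of Gao and Zhao's four definitions of $\xi$, by variance components, upper indices, lower indices or superset importance.

## Appendix B. Removing the continuity assumption

The next result shows that axiom 3 need only require $\zeta_Y(Y\Rightarrow Y)$ to be determined by the law of $Y$.

**Proposition 5.** *Theorem 4 holds for finite $r$ without continuity.*

*Proof.* By the case $r=\infty$, there is $c\ge0$ such that the additive functional $\rho=\varphi-c\operatorname{Var}$ vanishes on $\mathcal P_\infty$. The functional $\psi=\varphi+c\operatorname{Var}$ is additive and satisfies $|\rho|\le\psi$. Write $\|u\|=\int(1+|x|^r)|u|$.

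First let $u\ge0$ with $\|u\|<\infty$. Choose tails $u_j=u\mathbf 1_{\{|x|>a_j\}}$ with $\|u_j\|\le2^{-j}$, and put $v=\sum_{j\ge1}u_j$. Since $\Pi_u=\Pi_{u_j}*\Pi_{u-u_j}$ and $\Pi_{u-u_j}\in\mathcal P_\infty$, we have $\rho(\Pi_u)=\rho(\Pi_{u_j})$. For every $J$, therefore,

$$
J|\rho(\Pi_u)|\le\sum_{j=1}^J\psi(\Pi_{u_j})\le\psi(\Pi_v)<\infty .
$$

Hence $\rho(\Pi_u)=0$.

For general $P\in\mathcal P_r$, we take a local logarithm in the manner of Wiener (1932). Let $\hat k=\chi$, $k_\varepsilon(x)=\varepsilon k(\varepsilon x)$ and $s=P*k_\varepsilon-k_\varepsilon$. Then $\|s\|<\infty$, and $\hat s=\hat P-1$ near $0$. By dominated convergence,

$$
q:=\int|s|\le\iint|k(x-\varepsilon y)-k(x)|\,dx\,dP(y)\longrightarrow0\qquad(\varepsilon\to0).
$$

Fix $\varepsilon$ with $q<1$. The inequality $1+|x_1+\dots+x_j|^r\le j^{r-1}\sum_i(1+|x_i|^r)$ gives $\|s^{*j}\|\le j^rq^{j-1}\|s\|$. So

$$
h=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,s^{*j}
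$$

is real and satisfies $\|h\|<\infty$, $\hat h(0)=0$, and $e^{\hat h}=1+\hat s=\hat P$ near $0$. Facts (b) and (c) give $P*\Pi_{|h|}*R=\Pi_{|h|+h}*R$ for some $R\in\mathcal P_\infty$. Applying $\rho$ yields $\rho(P)=0$. ∎
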